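# Byzantine-Resilient Distributed Clustering with Optimal Redundancy and a Logarithmic Digest

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study one-round distributed k-median and k-means clustering when t of the m machines are Byzantine. Bulusu, Gandikota, Mazumdar, Rawat and Varshney obtain approximation factors close to 3 and 10, with a fusion center that stores one coreset per machine. We obtain the factor 1+ε for both problems and every t < m. Each point is placed on only t+1 machines, and the fusion center remembers only two words of logarithmic length about the data. With t+h copies of each point the messages shrink by a factor h, so polylogarithmically many extra copies reduce them to the size of k points. We prove lower bounds showing that this tradeoff is optimal up to logarithmic factors, and that logarithmic memory is necessary with fewer than 2t+1 copies. We also tolerate any constant fraction of random Byzantines with logarithmic replication.**

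## I. Introduction

In distributed clustering, a dataset of $n$ points in $d$ dimensions is spread over $m$ machines. Each machine sends a short message to a fusion center (FC), which must output $k$ centers of nearly minimum k-median or k-means cost. One lost or forged point can change the solution completely. Protection against faulty machines therefore calls for assigning each point to several of them [1]–[3].

**Clustering with Byzantines:** A Byzantine machine may send any message, and the FC does not know which machines are Byzantine. Bulusu et al. [1, Thms. V.3 and V.7] let the FC build a coreset of every local dataset while it hands out the data. Each machine returns $k$ centers, which the FC ranks using the coresets. With probability $1-1/k$, the approximation factors for k-median and k-means are
$$\Big(\tfrac{2}{1-1/k}+\tfrac1{1-\delta}\Big)(1+3\delta)\quad\text{and}\quad\Big(\tfrac{8}{1-1/k}+\tfrac2{1-\delta}\Big)(1+3\delta).$$
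For $t\le m/2$, their random assignment makes $O(\delta^{-2}t\log m)$ copies of each point.

**Memory of the FC:** We call what the FC remembers about the data its *digest*. Known tools reach the factor $1+\epsilon$ in two ways. First, the FC can keep a coreset of the whole dataset and ignore the machines. The coresets stored in [1] already permit this, but such a digest has $\Omega(kd)$ bits. Second, groups of $2t+1$ machines can compute the same coreset and vote, as in [4]. This needs no digest, but it requires an honest majority and about twice the replication needed for stragglers.

We show that both costs can be avoided at once.

### A. Our Results

The points lie in the grid $[\Delta]^d$ and the failure probability is $\eta$. Put $\Lambda=\lceil\log_2(nmd\Delta/(\epsilon\eta))\rceil$. A *word* has $O(\Lambda)$ bits, and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda/\epsilon$. As in the factors quoted above, we assume here that the FC solves its final small instance exactly.

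- For every $t<m$, we obtain a $(1+\epsilon)$-approximation with replication $t+1$, a digest of two words, and messages of $\tilde O(kd)$ words (Theorems IV.4 and V.2). The FC in fact recovers a coreset of the entire dataset, in polynomial time.
- With replication $t+h$, messages have $\tilde O(\lceil kd/h\rceil)$ words. In particular, replication $t+\tilde O(1)$ gives messages of $kd$ words, the size used in [1].
- The algorithm works with *every* assignment matrix that has $t+h$ ones in each column, using a digest of at most $t+1$ words (Theorem V.1). This covers all matrices allowed in [1].
- If each machine is Byzantine independently with a constant probability $p<1$, replication $O(\log(m/\eta))$ suffices (Theorem VI.1). The method of [1, Sec. VII] gains nothing from random Byzantines.
- We prove lower bounds for every finite approximation factor (Theorem VII.1). For fixed $\epsilon$ and large $n$, they match our tradeoff up to powers of $\Lambda$.

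| Scheme | Factor (median / means) | Replication | Digest | Message (words) |
|---|---|---|---|---|
| [1, Thms. V.3, V.7] | above 3 / above 10 | $O(\delta^{-2}t\log m)$ | $m$ coresets | $kd$ |
| FC alone | $1+\epsilon$ | $0$ | one coreset | $0$ |
| Voting | $1+\epsilon$ | $2t+1$ | none | $\tilde O(kd)$ |
| Thm. V.2, $h=1$ | $1+\epsilon$ | $t+1$ | 2 words | $\tilde O(kd)$ |
| Thm. V.2, $h=\tilde O(1)$ | $1+\epsilon$ | $t+\tilde O(1)$ | $\tilde O(1)$ words | $kd$ |
| Thm. V.3 (exhaustive decoding) | $1+\epsilon$ | $t+h$ | 2 words | $\tilde O(\lceil kd/h\rceil)$ |

TABLE I: One-round clustering with $t$ adversarial Byzantines.

The factor hidden in our message length is $O(\Lambda^8/\epsilon^4)$, and we have not optimized it. Relative to [1], it is paid either multiplicatively in the messages or additively in the replication. All four parameters of Table I are thus matched or improved together once $t$ and $m-t$ exceed a fixed power of $\Lambda/\epsilon$.

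### B. Comparison with Previous Works

Redundant assignment for clustering was introduced for stragglers in [2] and extended to Byzantines in [3] and [1]. These works treat the responses of different machines as unrelated summaries. We make the responses the symbols of one codeword, so that gradient coding [5] applies. Fault-tolerant coresets [6] concern a different model, in which individual entries of a stored coreset are corrupted.

The polynomials in Theorem V.1 are those of Jahani-Nezhad and Maddah-Ali [7], whose scheme needs replication $2t+h$. Gradient codes with replication $t+1$ are given in [8], [9]. They use several rounds, and the main node must return to the data. Our FC does neither.

Checking coded shares by a linear fingerprint appears in [10], and pruning a list of candidates by side information appears in [11], [12]. Fingerprinting a stream in order to check an untrusted helper is standard for annotated streams [13], and streaming verification of k-center is studied in [14].

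Coresets can be decoded from additive summaries [15]–[17]. The closest construction [17] is nearly linear in $k$ and polynomial in $d$. We need a summary of length $\tilde O(kd)$ whose terms can be generated in polylogarithmic space, so we construct one and analyze it in full. It combines projection hashing [18], count-min estimates [19], and sampling by Mettu–Plaxton radii [20], which was done through geometric hashing for facility location in [21]. The analysis uses the cost splitting of [22] and, as in [23], terminal embeddings.

Our contributions are this summary, the resulting protocols with a digest that grows only logarithmically in $k$, $d$, $m$ and $t$, and the lower bounds.

### C. Outline and Notation

Section II gives the model, and Section III the condition we need on the data assignment. The clustering algorithm is in Section IV and the constructions are in Section V. Section VI treats random Byzantines, Section VII gives the lower bounds, and Section VIII concludes.

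*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\mathrm{dist}(\mathbf x,C)=\min_{\mathbf c\in C}\|\mathbf x-\mathbf c\|$, with the Euclidean norm. We put $D=\Delta\sqrt d$. Throughout, $k\le n$ and $\epsilon,\eta\in(0,1/2)$.

## II. System Model

The dataset is $P=(\mathbf p_1,\dots,\mathbf p_n)$ with $\mathbf p_a\in[\Delta]^d$, and repetitions are allowed. Unlike [1], we need finite precision because we count bits. Let
$$\mathrm{cost}(P,C)=\sum_a\mathrm{dist}(\mathbf p_a,C)^z,$$
where $z=1$ for k-median and $z=2$ for k-means. Let OPT be its minimum over sets $C\subset\mathbb R^d$ of at most $k$ centers. The cost of a weighted set $(Y,w)$ is written $\mathrm{cost}(Y,w,C)$.

A matrix $A\in\{0,1\}^{m\times n}$ assigns $\mathbf p_a$ to machine $i$ when $A_{i,a}=1$. The *replication* of a point is the weight of its column, and the *load* is the largest row weight. The dataset is fixed before any coins are drawn. A scheme has three steps.

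1. The FC reads the points once and forwards them according to $A$, together with public coins that are independent of $P$. It retains only a digest, which may also depend on private coins. Any private coins it keeps count as part of the digest.
2. Each honest machine sends one message, determined by its points and the public coins.
3. The FC computes $k$ centers from the digest and the messages.

**Problem Statement:** We seek centers of cost at most $(1+\epsilon)\mathrm{OPT}$ with small replication, short messages and a small digest.

The Byzantines are computationally unbounded. They know $P$, the public coins and all honest messages, but not the private coins or the digest. A missing message is read as zero, so stragglers are a special case. We use the two fault models of [1].

► *Adversarial Fault Model:* The adversary chooses at most $t$ Byzantines, using all its knowledge.

► *Random Fault Model:* Each machine is Byzantine independently with probability $p$.

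### A. Preliminaries

**Definition II.1.** A weighted set $(Y,w)$ is an *$\epsilon$-coreset* of $P$ if $|\mathrm{cost}(Y,w,C)-\mathrm{cost}(P,C)|\le\epsilon\,\mathrm{cost}(P,C)$ for every set $C$ of at most $k$ centers.

**Theorem II.1** (Terminal embedding [24])**.** *For any $n\ge2$ points $\mathbf p_a\in\mathbb R^d$ there is a map $\Psi:\mathbb R^d\to\mathbb R^{d'}$, with $d'=O(\epsilon^{-2}\log n)$, such that for all $a$ and all $\mathbf c\in\mathbb R^d$,*
$$\|\mathbf p_a-\mathbf c\|\le\|\Psi(\mathbf p_a)-\Psi(\mathbf c)\|\le(1+\epsilon)\|\mathbf p_a-\mathbf c\|.$$

We also use Bernstein's inequality. If independent centered variables are bounded by $M$ in absolute value and have total variance at most $V$, their sum exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+2Mu/3))$.

A word is an element of a prime field $\mathbb F$ of size $q$, fixed in Section IV. The *fingerprint* of $\mathbf v\in\mathbb F^b$ with key $\theta\in\mathbb F$ is $\phi_\theta(\mathbf v)=\sum_jv_j\theta^{j-1}$. It is linear in $\mathbf v$. For uniform $\theta$, two distinct vectors have equal fingerprints with probability at most $b/q$.

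## III. Data Assignment

We give a condition under which the FC can recover a sum that has one term for each point. Let $\mathcal F$ be the family of possible sets of Byzantines.

**Property III.1** ($(\mathcal F,h,s)$-checkability)**.** There are a subspace $\mathcal V\subseteq\mathbb F^m$ and linear maps $\pi:\mathcal V\to\mathbb F^h$ and $\tau:\mathcal V\to\mathbb F^s$ such that:

(a) For all $a\in[n]$ and $u\in[h]$, some $\mathbf g_{a,u}\in\mathcal V$ is supported on the machines holding $\mathbf p_a$, and $\pi(\mathbf g_{a,u})$ is the $u$-th unit vector.

(b) No nonzero vector of $\mathcal V$ is supported in a member of $\mathcal F$.

(c) No nonzero vector of $\ker\tau$ is supported in the union of two members of $\mathcal F$.

When $\mathcal F$ consists of all sets of size at most $t$, we call $A$ *$(t,h,s)$-checkable*.

Suppose that point $a$ contributes a vector $\mathbf v_a\in\mathbb F^{hb}$, cut into pieces $\mathbf v_{a,1},\dots,\mathbf v_{a,h}\in\mathbb F^b$. Define
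$$\mathbf x_i=\sum_{a,u}\mathbf g_{a,u}(i)\,\mathbf v_{a,u}\in\mathbb F^b,\qquad \boldsymbol\sigma=\sum_{a,u}\phi_\theta(\mathbf v_{a,u})\,\tau(\mathbf g_{a,u})\in\mathbb F^s.\tag{1}$$
By (a), $\mathbf x_i$ involves only the points of machine $i$.

**Lemma III.1.** *Let $A$ satisfy Property III.1, and let $\mathbf y_1,\dots,\mathbf y_m\in\mathbb F^b$ satisfy $\mathbf y_i=\mathbf x_i$ outside some $\mathcal B\in\mathcal F$. Let $\theta$ be uniform and independent of $((\mathbf v_a)_a,(\mathbf y_i)_i)$. Then $\sum_a\mathbf v_a$ can be computed from $\theta$, $\boldsymbol\sigma$ and the $\mathbf y_i$ with probability at least $1-mb/q$.*

*Proof.* By linearity,
$$\mathbf c:=(\phi_\theta(\mathbf x_i))_{i\in[m]}=\sum_{a,u}\phi_\theta(\mathbf v_{a,u})\,\mathbf g_{a,u}.$$
Hence $\mathbf c\in\mathcal V$ and $\tau(\mathbf c)=\boldsymbol\sigma$. Also, $\mathbf c$ agrees with $(\phi_\theta(\mathbf y_i))_i$ outside a member of $\mathcal F$. By (c), no other vector has these three properties, so the FC can determine $\mathbf c$.

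The FC rejects machine $i$ if $\phi_\theta(\mathbf y_i)\ne c_i$. Only members of $\mathcal B$ are rejected. With probability at least $1-mb/q$, every incorrect message is rejected.

Assume this, and fix a coordinate $j\in[b]$. The vector $(\mathbf x_i(j))_i=\sum_{a,u}\mathbf v_{a,u}(j)\,\mathbf g_{a,u}$ lies in $\mathcal V$. By (b), its accepted entries determine it. Its image under $\pi$ is $(\sum_a\mathbf v_{a,u}(j))_{u\in[h]}$. □

*Remark 1.* If $s=0$, the key can be drawn after the messages arrive, and no digest is needed.

## IV. Byzantine Resilient Clustering

### A. An Additive Summary for k-Median and k-Means

We construct vectors $\mathbf v_a$ whose sum determines a coreset. We hash the points into buckets and sample a few points from every bucket. A point in a sparse region is likely to fall in some small bucket, and is then sampled at a high rate.

Call the powers of two in $[1,D]$ *scales*. Let $N_a(\rho)$ be the number of input points at distance less than $\rho$ from $\mathbf p_a$. Points are always counted with multiplicity.

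**Lemma IV.1.** *There are random functions $H_1,\dots,H_T:[\Delta]^d\to[W]$, with $T=O(\Lambda^2)$ and $W=O(k\Lambda^3)$, drawn independently of $P$ and described by $O(\Lambda^5)$ bits, with the following property. Let $\nu_a=\min_j|\{a':H_j(\mathbf p_{a'})=H_j(\mathbf p_a)\}|$. With probability at least $1-\eta/8$,*
$$\nu_a\le N_a(\rho)+\frac{\mathrm{OPT}}{k\rho^z}\qquad\text{for all }a\text{ and all scales }\rho.\tag{2}$$

*Proof.* See Appendix A. □

**Lemma IV.2.** *Let $K=\lceil c_0\epsilon^{-4}\Lambda^2\rceil$ for a sufficiently large absolute constant $c_0$. Suppose that $\nu_1,\dots,\nu_n\in[n]$ satisfy (2) and that $1\le w_a\le\max\{1,\nu_a/K\}$. Keep each $\mathbf p_a$ independently with probability $1/w_a$, and give it weight $w_a$. The result is an $(\epsilon/3)$-coreset with probability at least $1-\eta/4$.*

*Proof.* See Appendix B. □

Lemma IV.2 uses fully independent coins, which the FC cannot afford to store. Instead, the FC attaches a fresh random *level* $\lambda_a\in\{0,\dots,\lfloor\log_2n\rfloor\}$ to each point as it forwards it, with $\Pr[\lambda_a\ge l]=2^{-l}$ in this range.

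For $j\in[T]$, $\beta\in[W]$ and a level $l$, the *cell* $(j,\beta,l)$ is the set $\{a:H_j(\mathbf p_a)=\beta,\ \lambda_a\ge l\}$. The vector $\mathbf v_a$ has one slot for each cell. If $a$ belongs to the cell, the slot contains
$$\big(a^e\cdot(1,\mathbf p_a)\big)_{e=0}^{4K}\in\mathbb F^{(4K+1)(d+1)}.$$
Otherwise it contains zeros. The length of $\mathbf v_a$ is
$$L=O(TW\Lambda Kd)=O(kd\,\Lambda^8/\epsilon^4).$$
We take $q$ to be the least prime above $6n\Delta m(L+m)/\eta$, so that $\log q=O(\Lambda)$.

---
**Algorithm 1** Decoding a coreset from $\sum_a\mathbf v_a$

1. For each bucket $(j,\beta)$, read its size $\nu$ from the slot of $(j,\beta,0)$.
2. Let $l(j,\beta)$ be the least $l\ge0$ with $\nu2^{-l}<2K$.
3. Recover the indices and points of each cell $(j,\beta,l(j,\beta))$. Fail if one has more than $4K$ members.
4. **Return** the recovered points, once per index. The weight of $\mathbf p_a$ is the least $2^{l(j,\beta)}$ over the recovered cells containing $a$.
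---

**Theorem IV.3.** *Algorithm 1 runs in polynomial time and returns an $(\epsilon/3)$-coreset of $P$ with probability at least $1-\eta/2$.*

*Proof.* Since $q>n$, the first word of a slot in $\sum_a\mathbf v_a$ is the size of the cell. Suppose this size is at most $4K$. By Newton's identities, the power sums $\sum a^e$ determine $\prod(X-a)$, and hence the indices in the cell. The sums $\sum a^e\mathbf p_a$ then form an invertible Vandermonde system. Its solution gives the points, because $q>\Delta$.

Fix hash functions satisfying (2). This fixes every $l(j,\beta)$. If $l(j,\beta)\ge1$, minimality gives $2^{l(j,\beta)}\le\nu/K$, so it is a valid level. Each selected cell has expected size below $2K$. By the Chernoff bound, its size exceeds $4K$ with probability at most $e^{-2K/3}$. There are at most $nT$ nonempty buckets, so Step 3 fails with probability at most $\eta/8$.

Put $w_a=\min_j2^{l(j,H_j(\mathbf p_a))}$, so that $w_a\le\max\{1,\nu_a/K\}$. An index $a$ lies in a selected cell exactly when $2^{\lambda_a}\ge w_a$. It then lies in the cell attaining this minimum, and receives weight $w_a$. These events are independent and have probabilities $1/w_a$, so Lemma IV.2 applies. The total failure probability is at most $\eta/8+\eta/8+\eta/4$. □

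### B. Byzantine Resilient Distributed k-Median and k-Means Clustering

Let $b=\lceil L/h\rceil$, and pad each $\mathbf v_a$ with zeros to length $hb$.

---
**Algorithm 2** Byzantine-resilient clustering with a short digest

1. **Initialize:** The FC draws public hash functions $H_1,\dots,H_T$ and a private key $\theta$, and sets $\boldsymbol\sigma=\mathbf 0$.
2. For each $a$, the FC draws $\lambda_a$, forwards $(a,\mathbf p_a,\lambda_a)$ according to $A$, and adds the terms of point $a$ in (1) to $\boldsymbol\sigma$.
3. The FC keeps $(\theta,\boldsymbol\sigma)$ and discards everything else.
4. Each honest machine $i$ sends $\mathbf x_i$.
5. The FC recovers $\sum_a\mathbf v_a$ by Lemma III.1 and obtains $(Y,w)$ from Algorithm 1.
6. **Return** an $\alpha$-approximate solution $\hat C$ for $(Y,w)$.
---

**Theorem IV.4.** *Let $A$ be $(\mathcal F,h,s)$-checkable, and let the set of Byzantines belong to $\mathcal F$. Algorithm 2 uses a digest of $s+1$ words and messages of $\lceil L/h\rceil$ words. With probability at least $1-\eta$, the set $(Y,w)$ is an $(\epsilon/3)$-coreset of $P$, and*
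$$\mathrm{cost}(P,\hat C)\le\alpha(1+\epsilon)\,\mathrm{OPT}.$$
*This holds for both k-median and k-means.*

*Proof.* Nothing seen by the machines depends on $\theta$. By Lemma III.1, Step 5 recovers the true sum except with probability $mb/q\le\eta/2$. Algorithm 1 needs only this sum, and not the hash functions or the levels. By Theorem IV.3, it yields a coreset except with probability $\eta/2$. In that case, for an optimal solution $C^*$,
$$\mathrm{cost}(P,\hat C)\le\frac{\mathrm{cost}(Y,w,\hat C)}{1-\epsilon/3}\le\frac{\alpha\,\mathrm{cost}(Y,w,C^*)}{1-\epsilon/3}\le\alpha\,\frac{1+\epsilon/3}{1-\epsilon/3}\,\mathrm{OPT}\le\alpha(1+\epsilon)\mathrm{OPT}.\qquad□$$

*Remark 2 (Message length).* For $h\ge h_0:=\lceil L/(kd)\rceil=O(\Lambda^8/\epsilon^4)$, a message has at most $kd$ words. A further factor $O(\Lambda)$ in $h$ reduces it to $kd+O(\Lambda)$ bits.

*Remark 3 (Time and space).* Each $\mathbf v_a$ has $\tilde O(d)$ nonzero words, which can be generated one at a time. With the construction of Theorem V.2, the FC updates the digest in time $\tilde O(d)$ per point. During the pass it needs $O(\Lambda^5)$ bits besides the digest and the current point. Steps 5 and 6 also need room for the received messages.

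## V. Construction of Data Assignment Matrix

### A. Arbitrary Matrices

We first show that column weights alone guarantee Property III.1.

**Theorem V.1.** *Suppose that every column of $A$ has weight at least $r\ge t+h$. Then $A$ is $(t,h,s)$-checkable with $s=(2t+h-r)^+\le t$, and Lemma III.1 runs in polynomial time.*

*Proof.* Choose distinct elements $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_h,\zeta_1,\dots,\zeta_s$ of $\mathbb F$. Let $\mathcal V$ consist of the vectors $(F(\alpha_i))_i$ for polynomials $F$ of degree less than $m-r+h$. Such a vector determines $F$. Let $\pi$ and $\tau$ list the values of $F$ at the $\beta_u$ and at the $\zeta_j$, respectively.

For (a), take
$$F_{a,u}(X)=\prod_{i:A_{i,a}=0}\frac{X-\alpha_i}{\beta_u-\alpha_i}\ \prod_{u'\ne u}\frac{X-\beta_{u'}}{\beta_u-\beta_{u'}},$$
which has degree at most $m-r+h-1$.

A nonzero $F$ has at most $m-r+h-1$ roots. Its vector therefore has weight at least $r-h+1\ge t+1$, which gives (b). If $F$ vanishes at all $\zeta_j$, the weight is at least $r-h+1+s\ge2t+1$, which gives (c).

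Finding $\mathbf c$ amounts to correcting $t$ errors in a Reed–Solomon code of length $m+s$ and distance at least $2t+1$. The remaining step is interpolation. □

Dealing the $rn$ copies to the machines in cyclic order gives load $\lceil rn/m\rceil$. Thus load $\lceil(t+1)n/m\rceil$ is achievable for every $t<m$.

*Remark 4.* Consider a column of weight $\omega$ in a matrix with the $(t,\delta)$-Byzantine resilience property [1, Property III.2]. Comparing the sets of $m-t$ rows that contain the most and the fewest of its ones gives $\min\{\omega,m-t\}\le(1+\delta)(\omega-t)$. Hence
$$\omega-t\ge\min\{t/\delta,\ (m-t)/(1+\delta)\}.$$
So Theorem V.1 applies to every such matrix. Whenever this minimum is at least $h_0$, we obtain the factor $1+\epsilon$ with the same matrix and messages of $kd$ words.

### B. Block Construction

We now make the number of words in the digest independent of $t$. The *block matrix* of replication $r$ is the fractional repetition assignment of [5]. It forms $G=\lfloor m/r\rfloor$ disjoint groups of $r$ machines and splits the points evenly among the groups. All machines of a group receive the same points. The load is $\lceil n/G\rceil\le\lceil2rn/m\rceil$.

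The FC does not need a check for each group, because the Byzantines can make at most one group ambiguous.

**Theorem V.2.** *Let $r=t+h\le m$. The block matrix is $(t,h,h)$-checkable, and Lemma III.1 runs in polynomial time. In particular, for every $t<m$, the guarantee of Theorem IV.4 holds with replication $t+1$ and a digest of two words.*

*Proof.* A vector of $\mathcal V$ lists, on each group, the values of a polynomial of degree less than $h$ at $r$ distinct points. It is zero on unused machines. Let $\pi=\tau$ be the sum of the $G$ coefficient vectors.

For (a), use $X^{u-1}$ on the group of $\mathbf p_a$ and zero elsewhere. Each nonzero polynomial contributes weight at least $t+1$, which gives (b). A nonzero vector of $\ker\tau$ has nonzero polynomials on at least two groups. Its weight is thus at least $2t+2$, which gives (c).

At most one group contains more than $t/2$ errors. To find $\mathbf c$, try each group in this role. Decode the other groups up to half their distance, and obtain the remaining polynomial from $\boldsymbol\sigma$. Accept the candidate that differs from the received fingerprints in at most $t$ places. □

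### C. A Two-Word Digest for Every Replication

If running time is ignored, the dependence on $h$ also disappears.

**Theorem V.3.** *For the block matrix with $r=t+h\le m$, the coreset and approximation guarantees of Theorem IV.4 can be achieved against $t$ Byzantines with a digest of two words and messages of $4\lceil L/h\rceil$ words.*

*Proof.* See Appendix C. □

## VI. Random Byzantine Model

Property III.1 only has to hold for the likely sets of Byzantines. These may contain most of the machines.

**Theorem VI.1.** *Suppose that each machine is Byzantine independently with probability $p<1$, and that*
$$r=\left\lceil\frac{2h+8\ln(m/\eta)}{1-p}\right\rceil\le m.$$
*With the block matrix of replication $r$, Algorithm 2 returns an $\alpha(1+\epsilon)$-approximation with probability at least $1-2\eta$. The messages have $\lceil L/h\rceil$ words, and the digest has $Gh+1\le m/2+1$ words.*

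*Proof.* Let $\mathcal F$ consist of the sets that leave at least $h$ honest machines in every group. Define $\mathcal V$, $\pi$ and $\mathbf g_{a,u}$ as in Theorem V.2, and let $\tau$ list all $G$ coefficient vectors. A polynomial of degree less than $h$ with $h$ roots is zero, which gives (b). The map $\tau$ is injective, which gives (c).

The expected number of honest machines in a group is $(1-p)r\ge2h$. By the Chernoff bound, there are fewer than $h$ with probability at most $e^{-(1-p)r/8}\le\eta/m$. So the set of Byzantines belongs to $\mathcal F$ except with probability $\eta$, and Theorem IV.4 applies. □

## VII. Lower Bounds

The following bounds hold for all schemes in the adversarial model of Section II, linear or not. They hold even if the FC is given the public coins for free.

**Theorem VII.1.** *Let $n\ge k\ge2$, $\Delta^d\ge4k^2$ and $1\le j\le k-1$. Suppose that $j$ columns of $A$ are supported in a common set of $r$ rows, and put $I=\frac{jd}{2}\log_2\Delta-1$. Consider a scheme with $M$-bit messages and an $S$-bit digest. If it achieves a finite approximation factor against $t$ Byzantines with probability at least $7/8$ on every input, then*
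$$(r-t)^+M+S\ge I\qquad\text{and}\qquad(r-2t)^+M+2^{S+1}\ge I.\tag{3}$$

*Proof.* See Appendix D. □

Taking $j=1$, every point needs $t+1$ copies unless the digest has $\Omega(d\log\Delta)$ bits. Subject to this, the load $\lceil(t+1)n/m\rceil$ is exactly optimal.

We may take $j=k-1$, so that $I=\Theta(kd\log\Delta)$, for the block matrix when $n\ge k\lfloor m/r\rfloor$. By the pigeonhole principle, we may also do so for *every* matrix with column weights at most $r$ when $n\ge k\binom mr$.

**Corollary VII.2.** *Fix $\epsilon$, and let $\eta=1/8$, $k\ge2$, $\Delta^d\ge4k^2$, $t<r\le m$ and $n\ge k\lfloor m/r\rfloor$. Define $I$ with $j=k-1$. For the block matrix, the least message length that permits the factor $1+\epsilon$ is as follows.*

1. *If the digest may hold two words and $S\le I/2$, it is $\tilde\Theta(\lceil kd/(r-t)\rceil)$.*
2. *If $S\le\log_2I-2$, it is $\tilde\Theta(\lceil kd/(r-2t)\rceil)$ for $r>2t$, and no scheme exists for $r\le2t$.*

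*If $n\ge k\binom mr$, the same holds for the best matrix with column weights at most $r$.*

*Proof.* The lower bounds follow from (3). The first upper bound is Theorem V.3. The second follows from Theorems IV.4 and V.1 with $h=r-2t$, and Remark 1. □

In particular, for these block matrices with $t<r\le2t$, a two-word digest is optimal up to a constant factor whenever $\Lambda=O(\log(kd))$.

## VIII. Conclusion

A digest of logarithmic length lets one-round k-median and k-means clustering tolerate Byzantines with the replication needed for stragglers, and with approximation factor $1+\epsilon$. Extra copies shorten the messages at a rate that is optimal up to logarithmic factors. We leave open the optimal dependence on $\epsilon$ and $\Lambda$, an efficient version of Theorem V.3, and whether two words suffice for every assignment matrix.

## Appendix

### Outline of Appendix

Appendices A and B prove the two lemmas behind the additive summary. Appendix C proves Theorem V.3, and Appendix D proves the lower bounds. In Appendices A and B, $C^*$ is an optimal solution and $f=\mathrm{OPT}/k$.

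### A. Hashing the Points

*Proof of Lemma IV.1.* Let $\kappa$ be the least even integer that is at least $\max\{4,\log_2n\}$. Put $J=\lceil5\ln(8n)\rceil$ and $\gamma=8J\sqrt\kappa$. Let $W$ be the least power of two that is at least $4k\gamma^2$.

Fix a scale $\rho$. Draw independent vectors $\mathbf s_1,\dots,\mathbf s_J\in\{\pm1\}^d$, each with $\kappa$-wise independent uniform entries. Draw independent uniform shifts $U_1,\dots,U_J\in\{0,\dots,\rho-1\}$. The *label* of a grid point $\mathbf x$ is
$$\Gamma(\mathbf x)=\left(\left\lfloor\frac{2\langle\mathbf s_i,\mathbf x\rangle+U_i}{\rho}\right\rfloor\right)_{i\in[J]}.$$
Let $H$ be $\Gamma$ followed by a pairwise independent hash function into $[W]$. With the standard polynomial constructions, $H$ is described by $O(\Lambda^3)$ bits and evaluated in time $\tilde O(d)$.

Fix $a$. The *core* of a center $\mathbf c\in C^*$ is the set of input points within distance $\rho/\gamma$ of $\mathbf c$. We bound three contributions to the bucket of $\mathbf p_a$.

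*Distant points with the same label.* Let $\|\mathbf v\|\ge\rho$. We have $\mathbb E\langle\mathbf s_i,\mathbf v\rangle^2=\|\mathbf v\|^2$ and $\mathbb E\langle\mathbf s_i,\mathbf v\rangle^4\le3\|\mathbf v\|^4$. By the Paley–Zygmund inequality, $|\langle\mathbf s_i,\mathbf v\rangle|\ge\rho/2$ with probability at least $3/16$. In that event, two points with difference $\mathbf v$ have different labels. Hence some point at distance at least $\rho$ from $\mathbf p_a$ shares its label with probability at most $n(13/16)^J\le1/8$.

*Core points with another label.* The moment bound $\mathbb E\langle\mathbf s_i,\mathbf v\rangle^\kappa\le\kappa^{\kappa/2}\|\mathbf v\|^\kappa$ needs only $\kappa$-wise independence. For $\mathbf y$ ranging over a nonempty core with center $\mathbf c$, it gives
$$\mathbb E\max_{\mathbf y}|\langle\mathbf s_i,\mathbf y-\mathbf c\rangle|\le n^{1/\kappa}\sqrt\kappa\,\rho/\gamma\le2\sqrt\kappa\,\rho/\gamma.$$
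The integers $2\langle\mathbf s_i,\mathbf y\rangle$ therefore span an interval of expected length at most $\rho/J$.

For every integer $x$ we have $\mathbb E\lfloor(x+U_i)/\rho\rfloor=x/\rho$. Thus the $i$-th entry of the label takes at most $1+1/J$ values on the core in expectation. By independence, the core has at most $(1+1/J)^J\le e$ labels in expectation. So some core point with a label other than $\Gamma(\mathbf p_a)$ lies in the bucket of $\mathbf p_a$ with probability at most $ek/W\le1/8$.

*Remaining points with another label.* At most $kf\gamma^2/\rho^z$ points lie in no core. In expectation, at most $f/(4\rho^z)$ of them have another label and lie in the bucket of $\mathbf p_a$. Their number exceeds $f/\rho^z$ with probability at most $1/4$.

With probability at least $1/2$, the bucket therefore has at most $N_a(\rho)+f/\rho^z$ points. There are at most $\Lambda$ scales. Take $\lceil\log_2(8n\Lambda/\eta)\rceil$ independent functions for each scale. A union bound over $a$ and $\rho$ completes the proof. □

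### B. Sampling a Coreset

*Proof of Lemma IV.2.* We prove relative error $O(\epsilon)$ with an absolute constant. Rescaling $\epsilon$ then changes only $c_0$.

Let $\xi_a=w_a-1$ if $\mathbf p_a$ is kept, and $\xi_a=-1$ otherwise. These variables are independent and centered, and $\xi_a=0$ when $w_a=1$. Hence
$$|\xi_a|\le\nu_a/K,\qquad\mathbb E\,\xi_a^2\le\nu_a/K.\tag{4}$$
The error of the sample at $C$ is $\sum_a\xi_a\,\mathrm{dist}(\mathbf p_a,C)^z$.

Suppose first that $\mathrm{OPT}=0$. By (2) with $\rho=1$, the number $\nu_a$ is at most the multiplicity of $\mathbf p_a$. By (4) and Bernstein's inequality, the weight at each location is preserved within a factor $1\pm\epsilon$, except with probability $2e^{-\epsilon^2K/3}$. A union bound finishes this case.

Otherwise $P$ has more than $k$ distinct grid points. Two of them share a nearest center in $C^*$, so $\mathrm{OPT}\ge1/2$.

**Step 1: Radii.** Let $B_a(\rho)$ be the multiset of input points at distance at most $\rho$ from $\mathbf p_a$. Define
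$$R_a=\min\{\rho>0:\rho^z|B_a(\rho)|\ge f\},\qquad\mu_a=f/R_a^z.$$
Then $\mu_a\le|B_a(R_a)|$. Also $R_a\le D$, because $nD^z\ge\mathrm{OPT}$. We claim that
$$\nu_a\le8\mu_a\qquad\text{and}\qquad\sum_aR_a^z\le8\,\mathrm{OPT}.\tag{5}$$

If $R_a\ge1$, take a scale $\rho\in(R_a/2,R_a]$. Minimality of $R_a$ gives $N_a(\rho)\le f/\rho^z$, so (2) gives $\nu_a\le2f/\rho^z\le8\mu_a$. If $R_a<1$, then $N_a(1)=\mu_a$ and $f\le\mu_a$, so (2) gives $\nu_a\le2\mu_a$.

For the second claim, consider an optimal cluster with $N$ points and cost $\varphi$. At least $N/2$ of its points are within distance $(2\varphi/N)^{1/z}$ of its center. Each of its members therefore satisfies
$$R_a\le\max\big\{\mathrm{dist}(\mathbf p_a,C^*)+(2\varphi/N)^{1/z},\ (2f/N)^{1/z}\big\}.$$
So $R_a^z\le2\,\mathrm{dist}(\mathbf p_a,C^*)^z+4\varphi/N+2f/N$. Summing over all points gives at most $6\,\mathrm{OPT}+2kf=8\,\mathrm{OPT}$.

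**Step 2: Leaders.** Process the indices in nondecreasing order of $R_a$. If an earlier leader lies within distance $4R_a$ of $\mathbf p_a$, let $\ell(a)$ be such a leader. Otherwise make $a$ a leader and put $\ell(a)=a$. Then $\mu_a\le\mu_{\ell(a)}$, and the closed balls of radius $2R_\ell$ around the leaders $\ell$ are disjoint. Let $Q_\ell=\{a:\ell(a)=\ell\}$.

By (4) and (5), each $\xi_a$ with $a\in Q_\ell$ has absolute value and variance at most $8\mu_\ell/K$. By Bernstein's inequality,
$$\Big|\sum_{a\in Q_\ell}\xi_a\Big|\le\epsilon(|Q_\ell|+\mu_\ell)\tag{6}$$
fails with probability at most $2e^{-\epsilon^2K/22}$. Thus the event $\mathcal E$ that (6) holds for all leaders has probability at least $1-\eta/8$.

Let $C$ be any set of at most $k$ centers. Write $\delta_a=\mathrm{dist}(\mathbf p_a,C)$ and $\Phi=\mathrm{cost}(P,C)\ge kf$. Since $|\delta_a-\delta_{\ell(a)}|\le4R_a$, (5) gives
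$$\sum_a\delta_{\ell(a)}^z=O(\Phi).\tag{7}$$

We also have $\sum_\ell\mu_\ell\delta_\ell^z\le8\Phi$. Indeed, by disjointness, at most $k$ leaders have $\delta_\ell\le2R_\ell$, and each contributes at most $4f$. For any other leader, all points of $B_\ell(R_\ell)$ are at distance at least $\delta_\ell/2$ from $C$. Its contribution is then at most $4\,\mathrm{cost}(B_\ell(R_\ell),C)$, and these balls are disjoint.

Consequently, on $\mathcal E$ and for all $C$ simultaneously,
$$\Big|\sum_a\xi_a\delta_{\ell(a)}^z\Big|=O(\epsilon\Phi).\tag{8}$$

**Step 3: Remainders.** It remains to bound $\sum_a\xi_ae_a$, where $e_a=\delta_a^z-\delta_{\ell(a)}^z$. For $z\in\{1,2\}$,
$$|e_a|\le4R_a\,(2\delta_{\ell(a)}+4R_a)^{z-1}.\tag{9}$$
Call $a$ *far* if $\delta_{\ell(a)}\ge R_a/\epsilon$, and *near* otherwise.

For far $a$, (9) gives $|e_a|\le24\epsilon\,\delta_{\ell(a)}^z$. Moreover $|\xi_a|\le\xi_a+2$ for every $a$. By (7) and (8), on $\mathcal E$ and for all $C$,
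$$\sum_{a\text{ far}}|\xi_ae_a|\le24\epsilon\sum_a(\xi_a+2)\,\delta_{\ell(a)}^z=O(\epsilon\Phi).\tag{10}$$

For near $a$, (9) gives $|e_a|\le24R_a^z/\epsilon$. By (4), (5) and (9),
$$|\xi_ae_a|=O\Big(\frac f{\epsilon K}\Big),\qquad\mathbb E(\xi_ae_a)^2\le\frac{8f}{K}\cdot\frac{e_a^2}{R_a^z}=O\Big(\frac fK\big(R_a^z+\delta_{\ell(a)}^z\big)\Big).$$
By (5) and (7), the total variance is $O(f\Phi/K)$. Since $\Phi/f\ge k$, Bernstein's inequality gives, for each fixed $C$,
$$\Pr\Big[\Big|\sum_{a\text{ near}}\xi_ae_a\Big|>\epsilon\Phi\Big]\le2\exp\big(-\Omega(\epsilon^2Kk)\big).\tag{11}$$

**Step 4: All sets of centers.** If $\delta_a\ge D/\epsilon$ for all $a$, every index is far, and (8) and (10) suffice. Otherwise, every center that is nearest to some input point lies in the ball $Z$ of radius $3D/\epsilon$ around $\mathbf p_1$. The other centers can be discarded, so we may assume $C\subset Z$.

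Let $\Psi$ be the map of Theorem II.1. The set $\Psi(Z)$ lies in a ball of radius $6D/\epsilon$ in $\mathbb R^{d'}$. Tile $\mathbb R^{d'}$ by cubes of diameter $\epsilon/(2n^2)$. For each cube that meets $\Psi(Z)$, choose one representative in $Z$ that is mapped into it. There are $\exp(O(d'\Lambda))=\exp(O(\epsilon^{-2}\Lambda^2))$ representatives.

For large $c_0$, a union bound shows that the event in (11) occurs for some set of at most $k$ representatives with probability at most $\eta/8$. Assume that it occurs for none, and that $\mathcal E$ holds. Every such set then has relative error $O(\epsilon)$.

Given $C\subset Z$, replace each center by the representative of its cube to obtain $C'$. By Theorem II.1, for every $a$,
$$\mathrm{dist}(\mathbf p_a,C')\le(1+\epsilon)\,\mathrm{dist}(\mathbf p_a,C)+\epsilon/(2n^2),$$
and the same holds with $C$ and $C'$ exchanged.

Let $F$ and $\tilde F$ be the $z$-th roots of the cost on $P$ and on the sample. Both sets have total weight at most $n^2$. By Minkowski's inequality, $F(C')\le(1+\epsilon)F(C)+\epsilon/2$. The same holds for $\tilde F$, and with $C$ and $C'$ exchanged. Since $F\ge1/2$ and $\tilde F(C')=(1\pm O(\epsilon))F(C')$, we conclude that $\tilde F(C)=(1\pm O(\epsilon))F(C)$. □

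### C. The Two-Word Digest

*Proof of Theorem V.3.* Let $b=\lceil L/h\rceil$. We first choose functions $\psi_1,\dots,\psi_r:\mathbb F^{hb}\to\mathbb F^{3b}$ with the following property. For every $(\mathbf y_1,\dots,\mathbf y_r)$, at most $3r$ vectors $\mathbf V$ satisfy $\psi_i(\mathbf V)=\mathbf y_i$ for $h$ or more indices $i$.

Take uniformly random functions. A fixed $\mathbf V$ meets this condition with probability at most $r^hq^{-3bh}\le q^{-2bh}$, independently of the other vectors. The property therefore fails with probability at most
$$q^{3br}\,\big(q^{bh}q^{-2bh}\big)^{3r+1}<1,$$
so suitable functions exist.

Let $\mathbf V_g$ be the sum of the $\mathbf v_a$ over the points of group $g$. The $i$-th machine of that group sends its message from Theorem V.2, which is a function of $\mathbf V_g$, together with $\psi_i(\mathbf V_g)$. The digest is $(\theta,\phi_\theta(\sum_a\mathbf v_a))$.

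Call a tuple $(\mathbf V_1',\dots,\mathbf V_G')$ *plausible* if its messages differ from the received ones on at most $t$ machines. The true tuple is plausible. The messages of another plausible tuple differ from the true messages on at most $2t$ machines. Each group with $\mathbf V_g'\ne\mathbf V_g$ accounts for at least $t+1$ of these. So exactly one group differs, and the two tuples have different sums.

In that group, $\mathbf V_g'$ agrees with at least $r-t=h$ received messages. There are therefore at most $3rG\le3m$ false plausible tuples, and they do not depend on $\theta$. With probability at least $1-3mhb/q\ge1-\eta/2$, none of their sums has the stored fingerprint. The FC then finds $\sum_a\mathbf v_a$ by exhaustive search, and the proof of Theorem IV.4 applies. □

### D. Lower Bounds

*Proof of Theorem VII.1.* Let $U$ be the given set of $r$ machines. Fill the other $n-j$ positions of the dataset with $k-j$ fixed distinct grid points, using each at least once. In the $j$ given positions, place a $j$-subset $X$ of the remaining grid points in a fixed order. The number of choices of $X$ is
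$$N\ge\big((\Delta^d-k)/k\big)^j\ge\Delta^{jd/2}=2^{I+1}.$$
Each dataset has exactly $k$ distinct points, so $\mathrm{OPT}=0$. A successful output must be precisely these points, and hence determines $X$. The messages of machines outside $U$ do not depend on $X$.

*First inequality.* Let $\min\{t,r\}$ fixed machines of $U$ send zeros, and let $X$ be uniform. Once the public coins and the decoder's coins are fixed, at most $2^{(r-t)^+M+S}$ outputs are possible. Hence $7/8\le2^{(r-t)^+M+S}/N$, which gives the claim.

*Second inequality.* Partition $U$ into $U_1,U_2,U_3$ with $|U_1|,|U_2|\le t$ and $|U_3|=(r-2t)^+$. The adversary may act according to $X$ and the public coins. By averaging and Markov's inequality, we can therefore fix the public coins so that at least $N/2$ sets $X$ have failure probability at most $1/4$ against every attack. Among them, choose a family $\mathcal X$ on which the honest messages of $U_3$ are constant, with
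$$|\mathcal X|\ge2^{\,I-(r-2t)^+M}.$$

Let $\mathcal D_X$ be the distribution of the digest on input $X$. For distinct $X,X'\in\mathcal X$, consider the transcript in which $U_1$ answers as for $X$, $U_2$ answers as for $X'$, and all other machines send their common messages. The adversary can produce it on input $X$ by corrupting $U_2$, and on input $X'$ by corrupting $U_1$.

On this transcript, the decoder gives the answer for $X$ with probability at least $3/4$ under $\mathcal D_X$, and at most $1/4$ under $\mathcal D_{X'}$. Thus $\|\mathcal D_X-\mathcal D_{X'}\|_1\ge1$.

The open $\ell_1$-balls of radius $1/2$ around these distributions are disjoint. They lie in the $\ell_1$-ball of radius $3/2$ around the origin of $\mathbb R^{2^S}$. Comparing volumes gives $|\mathcal X|\le3^{2^S}\le2^{2^{S+1}}$, which proves the claim. □

## References

[1] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Robust distributed clustering with redundant data assignment."

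[2] V. Gandikota, A. Mazumdar, and A. S. Rawat, "Reliable distributed clustering with redundant data assignment," in *ISIT*, 2020.

[3] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Byzantine resilient distributed clustering with redundant data assignment," in *ISIT*, 2021.

[4] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," in *ICML*, 2018.

[5] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *ICML*, 2017.

[6] M. Prabhu, C. Schwiegelshohn, and S. Shyam, "Fault tolerant coresets," arXiv:2611.17574, 2026.

[7] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[8] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380, 2024.

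[9] S. Jain, L. Maßny, C. Hofmeister, E. Yaakobi, and R. Bitar, "Interactive Byzantine-resilient gradient coding for general data assignments," arXiv:2401.16915, 2024.

[10] J. Hendricks, G. R. Ganger, and M. K. Reiter, "Verifying distributed erasure-coded data," in *PODC*, 2007.

[11] V. Guruswami, "List decoding with side information," in *CCC*, 2003.

[12] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653, 2021.

[13] A. Chakrabarti, G. Cormode, A. McGregor, and J. Thaler, "Annotations in data streams," *ACM Transactions on Algorithms*, 2014.

[14] S. Daruki, J. Thaler, and S. Venkatasubramanian, "Streaming verification in data analysis," arXiv:1509.05514, 2015.

[15] G. Frahling and C. Sohler, "Coresets in dynamic geometric data streams," in *STOC*, 2005.

[16] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang, "Clustering high dimensional dynamic data streams," arXiv:1706.03887, 2017.

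[17] W. Hu, Z. Song, L. F. Yang, and P. Zhong, "Nearly optimal dynamic k-means clustering for high-dimensional data," arXiv:1802.00459, 2018.

[18] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," in *SoCG*, 2004.

[19] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *Journal of Algorithms*, 2005.

[20] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM Journal on Computing*, 2003.

[21] A. Czumaj, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang, "Streaming facility location in high dimension via geometric hashing," in *FOCS*, 2022.

[22] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *STOC*, 2011.

[23] L. Huang and N. K. Vishnoi, "Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal," in *STOC*, 2020.

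[24] S. Narayanan and J. Nelson, "Optimal terminal dimensionality reduction in Euclidean space," in *STOC*, 2019.
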